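# How General Is Bellman Closedness? A Classification, with Consequences for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for linear critics usually rest on a closedness condition, which is valued for being weaker than the low-rank MDP model. We determine how much weaker it is. By factoring the partition function of the softmax actor into primes, we classify the finite MDPs that satisfy Bellman restricted closedness, as well as those whose softmax policies have linear action values. For almost every feature map, and for every feature map with one affine head per action, restricted closedness and linear Bellman completeness are both *equivalent* to low rank. For per-action heads the collapse is stable: a small inherent Bellman error makes logarithmically many consecutive transitions nearly value-equivalent to a low-rank kernel. The classification also explains when realizability for the actor's own policies suffices offline. For the features above, it gives a polynomial-time method that competes with every covered policy on adaptively logged episodes. For a three-dimensional feature map of another form, exponentially many episodes are necessary.

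## 1 Introduction

A linear critic fitted to logged data can be wrong by an amount that grows exponentially with the horizon, even when it can represent the true value function [WFK21]. Positive results in offline reinforcement learning (RL) therefore impose further structure. The simplest choice is the low-rank Markov decision process (MDP), whose transition probabilities are linear in the features [JYWJ20, JYW21].

Much effort has gone into replacing this model by conditions on value functions alone. Zanette, Wainwright and Brunskill [ZWB21] analyze a pessimistic actor-critic under *Bellman restricted closedness*: the linear class must be closed under the evaluation operators of softmax policies. Two examples place this condition strictly between low rank and linear realizability of the same policies. A parallel literature studies closedness under the optimality operator [ZLKB20, GM24, MRO26, Fan26]. Such examples show that the classes differ, but they do not say what the larger classes contain.

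### 1.1 Overview and contributions

**The question:** *Which MDPs are closed without being low-rank?* Closedness under all policies is known to force low rank [JYWJ20], because a policy can then be changed at one state at a time. A softmax actor has only $d$ parameters per stage, however many states there are, so that argument is unavailable.

**Contributions:** We use the algebra of the softmax instead. Its partition function is an exponential sum, and such sums factor uniquely into primes.

- **Classification.** A finite MDP is closed exactly when three quantities are linear in the features: the reward, the expected centroid of the next state's features, and the expected multiplicity of each prime (Theorem 1).
- **Collapse.** For generic features, and for the standard parametrization with one head per action, both notions of closedness coincide with low rank (Theorem 2).
- **Stability.** For per-action heads, a multi-step form of the collapse survives approximation error. Even a small constant error can require a dimension exponential in that of the state (Theorem 3).
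- **Offline learning.** For the features of Theorem 2, softmax realizability suffices when the data consist of episodes (Theorem 4). For general features it does not (Theorem 5).

Section 2 defines the conditions being compared, and Section 3 gives two constructions. Results are stated in Section 4 and proved in Section 5 and the appendices.

### 1.2 Notation

For functions, $\|\cdot\|$ and $\operatorname{dist}$ refer to the sup-norm. For vectors, $\|x\|_M^2=x^\top Mx$. We write $t_+=\max\{t,0\}$ and use $c$ for universal constants.

## 2 Background and problem formulation

### 2.1 Markov decision processes

There are $H$ stages, an initial state $s_1$, a measurable state space that may vary with the stage, and $A\ge2$ actions. The mean rewards $r_h$ are bounded, and $P_hg(s,a)$ is the expectation of $g$ at the next state. With $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$, the Bellman operators are
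$$
\mathcal T_h^\pi f=r_h+P_h[f(\cdot,\pi)],\qquad \mathcal T_hf=r_h+P_h\big[\max_af(\cdot,a)\big].
$$
The value functions of a policy are $Q_h^\pi$ and $V_h^\pi$.

### 2.2 Assumptions on data generation

Theorems 1 to 3 do not involve data. Theorem 4 uses the adaptive model of [ZWB21], with transitions arranged in episodes.

**Assumption 1.** The data consist of $n$ episodes $(s_{hi},a_{hi},r_{hi})_{h\le H}$, $i\le n$. Each action may depend arbitrarily on all earlier observations and on independent randomness. Given the past, the reward and next state follow the MDP, and the reward noise is $1$-sub-Gaussian.

### 2.3 Policy and function classes

The features $\phi_h(s,a)\in\mathbb R^d$ have Euclidean norm at most one. Let $\mathcal Q_h=\{\langle\phi_h,w\rangle:w\in\mathbb R^d\}$ and $\mathcal Q_{H+1}=\{0\}$. A *softmax policy* uses $\pi_\theta(a\mid s)\propto e^{\langle\phi_h(s,a),\theta\rangle}$, with a separate $\theta$ at each stage.

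The *profile* of a state is the tuple $(\phi_h(s,a))_a$. A state function or a policy is *visible* if, at each stage, it is a Borel function of the profile. Two kinds of feature map play a special role.

- **Per-action features:** $\phi_h(s,a)=e_a\otimes\psi_h(s)$, where the span $L_h$ of the coordinates of $\psi_h$ contains the constants. This is the form of the last layer of a Q-network.
- **Generic features:** the state space is finite, $d\ge2$, and the vectors $\phi_h(s,a)$ are linearly independent over $\mathbb Q$. In addition, no difference $\phi_h(s,a)-\phi_h(s,b)$ with $a\ne b$ is parallel to such a difference at another state. Lebesgue-almost every feature table is generic.

### 2.4 A range of function class assumptions

Each of the following conditions is required at every stage.

- **(LR) Low rank:** $r_h\in\mathcal Q_h$, and for $h<H$, $P_hg\in\mathcal Q_h$ for every bounded visible $g$.
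- **(RC) Restricted closedness:** $\mathcal T_h^{\pi_\theta}\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for every $\theta$.
- **(BC) Bellman completeness:** $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$.
- **(AR) All-policy realizability:** $Q_h^\pi\in\mathcal Q_h$ for every visible policy.
- **(SR) Softmax realizability:** $Q_h^\pi\in\mathcal Q_h$ for every softmax policy.

Condition (LR) is the model of [JYWJ20], stated for the law of the next profile. Conditions (SR) and (RC) are Assumptions 2 and 3 of [ZWB21], with zero error and without radii. We have
$$
\text{(LR)}\Rightarrow\text{(RC)}\Rightarrow\text{(SR)},\qquad \text{(LR)}\Rightarrow\text{(AR)}\Rightarrow\text{(SR)},\qquad \text{(RC)}\Rightarrow\text{(BC)}.
$$
The last implication holds because $0\le\max_af(s,a)-f(s,\pi_{tw})\le(\log A)/t$ for $f=\langle\phi,w\rangle$.

Restricting the parameters to balls would not weaken (RC) or (SR). The operator $\mathcal T^\pi_h$ is affine, and $\pi_\theta$ has a bounded holomorphic extension to $\|\operatorname{Im}\theta\|_2<1$. Hence either condition holds for all policy parameters once it holds on a set of positive measure.

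## 3 Two constructions

### 3.1 The actor: factoring the partition function

Suppose that the state space is finite, and fix a stage. The features generate an additive group $\Gamma\cong\mathbb Z^r$. The real exponential sums $\sum_{\gamma}c_\gamma e^{\langle\gamma,\theta\rangle}$ with frequencies in $\Gamma$ therefore form a ring of Laurent polynomials in $r$ variables. This ring has unique factorization, and its units are the sums with a single term. Hence
$$
Z_s(\theta):=\sum_ae^{\langle\phi(s,a),\theta\rangle}=(\text{unit})\cdot\prod_pp(\theta)^{N_p(s)},
$$
where $p$ ranges over finitely many non-associate *primes*, each dividing some $Z_s$. No such prime has a real zero, since $Z_s>0$.

Define the centroid $\bar\phi(s)=A^{-1}\sum_a\phi(s,a)$, and let $g_p(\theta)=(\nabla p/p)(\theta)-(\nabla p/p)(0)$. Taking logarithmic derivatives gives
$$
\phi(s,\pi_\theta)=\bar\phi(s)+\sum_pN_p(s)\,g_p(\theta).\tag{1}
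$$
Call $p$ *flat* for $f=\langle\phi,w\rangle$ if $\langle\gamma,w\rangle$ is the same for all frequencies $\gamma$ of $p$. In that case $\langle g_p,w\rangle\equiv0$. We write $\bar f=\langle\bar\phi,w\rangle$.

### 3.2 The critic: pessimistic regression with a floor

Our learning procedure modifies pessimistic value iteration [JYW21]. It takes parameters $B\ge1$ and $\beta$. Put $\phi_{hi}=\phi_h(s_{hi},a_{hi})$ and $\Sigma_h=B^{-2}I+\sum_i\phi_{hi}\phi_{hi}^\top$.

We first compute an *anchor* policy $\sigma_h$, which serves as a substitute for the unknown logging rule. With $\tilde\phi=\Sigma_h^{-1/2}\phi_h$ and $\tau=1/(2nH\log A)$, consider the concave function
$$
G(M)=-\tau\sum_i\log\Big(\frac1A\sum_a\exp\big(-\|\tilde\phi(s_{hi},a)\|_M^2/\tau\big)\Big).
$$
Run the Frank–Wolfe method on $\{M\succeq0:\operatorname{tr}M=1\}$ until
$$
\lambda_{\max}(\nabla G(M))\le\langle\nabla G(M),M\rangle+1/(2H).\tag{2}
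$$
The curvature of $G$ is $O(nB^4/\tau)$, so $O(nB^4H/\tau)$ iterations suffice [Jag13, Theorem 2]. Set $\sigma_h(a\mid s)\propto\exp(-\|\tilde\phi(s,a)\|_M^2/\tau)$.

**Algorithm 1.** Set $v_{H+1}=0$. For $h=H,\dots,1$:

1. Fit $w_h=\Sigma_h^{-1}\sum_i\phi_{hi}\big(r_{hi}+v_{h+1}(s_{h+1,i})\big)$, and put $f_h=\langle\phi_h,w_h\rangle$.
2. Let $\ell_h(s)=\max_a\{f_h(s,a)-\beta\|\phi_h(s,a)\|_{\Sigma_h^{-1}}\}$, with maximizer $\hat a_h(s)$.
3. Set $v_h(s)=\max\{\ell_h(s),\,f_h(s,\sigma_h)\}$.

The output $\hat\pi$ plays $\hat a_h(s)$ if $h=1$ or $\ell_h(s)\ge f_h(s,\sigma_h)$. Otherwise it follows $\sigma_h$.

## 4 Main results

### 4.1 A classification

**Theorem 1 (Classification).** *Let the state space be finite and the features arbitrary. In the conditions at stage $h$, the primes are those of stage $h+1$.*

*(a) Condition (RC) holds if and only if every $r_h$ lies in $\mathcal Q_h$ and, for $h<H$, so do all coordinates of $P_h\bar\phi_{h+1}$ and all the functions $P_hN_p$.*

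*(b) Condition (SR) holds if and only if there are affine subspaces $\mathcal W_h\subseteq\mathcal Q_h$, with $r_H\in\mathcal W_H$, such that for all $h<H$ and $f\in\mathcal W_{h+1}$,*
$$
r_h+P_h\bar f\in\mathcal W_h,\qquad P_hN_p\in\mathcal W_h-\mathcal W_h\ \text{ for every }p\text{ that is not flat for }f.
$$

Thus closedness departs from low rank in only two ways.

**Drift.** Translating a profile changes its centroid but not its primes, and only the mean of the next centroid is constrained. The separating example in [ZWB21, Proposition 1(a)] is of this kind. After the first stage it has no primes at all.

**Branching.** A state may contain several primes, and only their expected counts are constrained. Consider a controlled branching process [Pli76], in which each individual chooses its own action, and features and rewards add over individuals. Then $Z_s$ is a product over individuals. Part (a) holds whenever each individual's mean reward and mean offspring counts are linear in its feature.

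The theorem also gives an exact test. Suppose that profiles are distinct, and that $\mathcal Q_h$ contains the constants but not all functions. Then closedness forces $P_h$ to be low-rank if and only if the vectors $(1,\bar\phi(s),(N_p(s))_p)$ at stage $h+1$ are linearly independent. If they are, their coordinates span all state functions. If $\lambda$ is a linear relation among them, take $P_h(\cdot\mid s,a)=\text{uniform}+F(s,a)\lambda$ for a small $F\notin\mathcal Q_h$.

### 4.2 Collapse and its stability

**Theorem 2 (Collapse).** *Suppose that the features at each stage are per-action or generic.*

*(a) Conditions (LR), (RC) and (BC) are equivalent.*

*(b) Conditions (SR) and (AR) are equivalent.*

*(c) Suppose also that at each state after the first stage, some visible policy gives two actions different values. Then all five conditions are equivalent.*

For per-action features, this requires neither genericity nor a finite state space.

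We next allow approximation error. Let the features be per-action with $\dim L_h\le m$, and let $\nu$ bound the inherent Bellman error:
$$
\operatorname{dist}(\mathcal T_hf,\mathcal Q_h)\le\nu\qquad\text{for all }h\text{ and all }f\in\mathcal Q_{h+1}\text{ with }\|f\|\le1.\tag{3}
$$
The same bound for all the operators $\mathcal T_h^{\pi_\theta}$ implies (3), so approximate restricted closedness is covered too.

**Theorem 3 (Stability).** *Assume (3). Fix $k\ge1$ actions $a_h,\dots,a_{h+k-1}$ with $h+k\le H$, and let $P^{(k)}$ be the resulting $k$-step kernel.*

*(a) There is a low-rank Markov kernel $\tilde P(\cdot\mid s)=\sum_\omega e_\omega(s)\mu_\omega$, with nonnegative $e_\omega\in L_h$ and probability measures $\mu_\omega$, such that every $f\in\mathcal Q_{h+k}$ with $\|f\|\le1$ satisfies*
$$
\big\|(\tilde P-P^{(k)})\max_af(\cdot,a)\big\|\le c\,\big(m^{3/2}2^{-k/2}+m^22^k\nu\big).
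$$

*(b) Let $\nu\le1/140$, and let $\gamma\in(0,1]$ be at least $34\nu$. Suppose there are nonempty sets $S_t^j$, for $j\le J$ and $h\le t\le h+k$, with the following properties:*

- *$P_t(S^j_{t+1}\mid s,a_t)\ge1-\nu$ for all $s\in S_t^j$ and $t<h+k$.*
- *For $j\ne j'$, some $g\in L_{h+k}$ with $\|g\|\le1$ is at least $\gamma$ on $S^j_{h+k}$ and at most $-\gamma$ on $S^{j'}_{h+k}$.*

*If $k\ge\lceil\log_2(1/\gamma)\rceil+2\lceil\log_2J\rceil$, then $m\ge J$.*

In part (a), choosing $2^k\asymp(m\nu^2)^{-1/3}$ gives error $O(m^{5/3}\nu^{1/3})$. So repeating each action $O(\log(1/\nu))$ times yields dynamics that are nearly value-equivalent [GBSS20] to a low-rank kernel in the same features.

Part (b) tolerates a constant error, and it has two concrete consequences.

**Deterministic systems become tabular.** Take $J=m+1$ and the smallest admissible $k$. Measure the distance between two states by $\sup\{|g(s)-g(s')|:g\in L_{h+k},\|g\|\le1\}$. Points at distance greater than $4\gamma$ satisfy the separation condition. Hence the endpoints of each action sequence are covered by $m$ balls of radius $4\gamma$. All states reachable at stage $h+k$ thus fall into $mA^k=(2m/\gamma)^{O(\log A)}$ such cells.

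**Closedness can be exponentially expensive.** Let $s'=s+a\mathbf 1/(2H)$ with $a=\pm1$ and first-stage states $[-1,1]^D$. Let the rewards be linear in $s'$. The $D+1$ features $(s',1)$, suitably scaled, satisfy (RC) through drift. Now take any per-action features whose span contains the coordinates of $s$. Following the $2^D$ corners with $\gamma=1/4$ shows that, once $H\ge2D+3$, an inherent Bellman error of $1/140$ requires $m\ge2^D$.

### 4.3 An achievable guarantee

Theorem 2(b) makes it possible to learn under (SR) alone. Normalize so that $\|Q_h^\pi\|\le1$ for all policies. Choose $B\ge1$ so that each $f\in\mathcal Q_h$ with $\|f\|\le1$ has a coefficient vector of norm at most $B$.

**Theorem 4 (Learning without closedness).** *Suppose that Assumption 1 and (SR) hold, and that the features are per-action or generic. Let $\beta=cdH\sqrt{\log(2nHdAB/\delta)}$ for a large enough $c$. With probability at least $1-\delta$, Algorithm 1 satisfies*
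$$
V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\le2\beta\sum_{h=1}^H\mathbb E_\pi\|\phi_h(s_h,a_h)\|_{\Sigma_h^{-1}}\qquad\text{for all policies }\pi.
$$
*The running time is polynomial in $n,H,d,A$ and $B$. Under (AR), the conclusion holds for arbitrary features.*

The logging rule need not be Markov or visible, and its own value function need not be linear.

### 4.4 A lower bound

The restriction on the features in Theorem 4 cannot be dropped. Drift alone makes learning hard.

**Theorem 5 (Lower bound).** *For every $H\ge4$ there is a family of finite MDPs, sharing a feature map with $d=3$ and $A=8$ and a known Markov logging policy $\mu$, in which each MDP has the following properties:*

- *Condition (SR) holds, with coefficient norms at most one.*
- *Every policy $\pi$ satisfies $\mathbb E_\pi[\phi_h\phi_h^\top]\preceq27\,\mathbb E_\mu[\phi_h\phi_h^\top]$.*
- *Some optimal policy has state-action occupancy at most $32$ times that of $\mu$.*

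*Any learner given $n\le4^H$ episodes of $\mu$ has expected suboptimality at least $1/20$ on some member of the family.*

### 4.5 Comparison to related work

The closest structural results use all policies. Jin et al. [JYWJ20, Proposition 5.1] derive linear transitions from closedness under every policy, provided each state has two distinct action features. Weisz, György and Szepesvári [WGS23] show that all-policy realizability gives a linear MDP after skipping the states where actions barely matter. The step from (AR) to (LR) in Theorem 2(c) is their observation. Theorems 1 to 3 need only softmax or greedy operators. They do not diminish algorithms for (BC) with arbitrary features [GM24, Fan26], but they locate where that generality is used.

For episodic data, Tkachuk, Weisz and Szepesvári [TWS24] obtained polynomial sample complexity, and Zheng [Zhe26] obtained polynomial running time. Both assume realizability for all policies, coverage of all policies, and a single Markov logging policy. Theorem 4 relaxes these three requirements. Its proof borrows from [WGS23, Zhe26] the idea of realizing a regression target as the value of a policy that mixes the best and worst actions. Control of error propagation by covariance domination appears in [WFK21], where it is assumed for the target policy.

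Earlier lower bounds either do not provide complete episodes [FKSX22], or, when they do, require realizability for only one policy [WFK21, JRSW24, LSW26]. Theorem 5 covers the whole softmax class. It borrows geometric error growth from [WFK21] and hidden state labels from [FKSX22, JRSW24].

Three further ideas come from other fields. The factorization of exponential sums goes back to Ritt [Rit27]. The proof of Theorem 3(a) adapts the principle that repeated cloning amounts to measurement [BA06]. The proof of Theorem 3(b) restores signals in the manner of von Neumann [vN56].

## 5 Proofs

We repeatedly use the following duality. A function $F$ lies in a finite-dimensional function space $\mathcal L$ if and only if $\sum_jc_jF(x_j)=0$ for every finitely supported functional that annihilates $\mathcal L$. Consequently, $P_hg\in\mathcal L$ if and only if $\int g\,d\lambda=0$ for all the *associated* signed measures $\lambda=\sum_jc_jP_h(\cdot\mid x_j)$.

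### 5.1 Proof of Theorem 1

**Lemma 1 (Independence of primes).** *Fix $f=\langle\phi,w\rangle$. As $p$ ranges over the primes that are not flat for $f$, the functions $\theta\mapsto\langle g_p(\theta),w\rangle$ are linearly independent.*

*Proof.* The derivative $\partial$ in direction $w$ maps the ring into itself. A linear relation with coefficients $c_p$ says that $\sum_pc_p\,\partial p/p$ is constant. After clearing denominators, we see that $p$ divides $c_p\,\partial p\prod_{q\ne p}q$. So if $c_p\ne0$, then $\partial p=pt$ for some ring element $t$. Since $p$ is not flat, $t\ne0$.

Order the frequencies lexicographically. Largest frequencies add under multiplication, and so do smallest ones. Every frequency of $\partial p$ is a frequency of $p$. Hence the largest frequency of $t$ is at most $0$ and its smallest is at least $0$, which makes $t$ constant. Then $\langle\gamma,w\rangle=t$ for all frequencies $\gamma$ of $p$, so $p$ is flat. This is a contradiction. ∎

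By equation (1),
$$
\mathcal T_h^{\pi_\theta}f=r_h+P_h\bar f+\sum_{p\text{ not flat}}\langle g_p(\theta),w\rangle\,P_hN_p .
$$
The vector of coefficients vanishes at $\theta=0$. By Lemma 1, it spans the whole coefficient space as $\theta$ varies. Therefore, for any affine space $\mathcal W$,
$$
\mathcal T_h^{\pi_\theta}f\in\mathcal W\ \ \forall\theta\iff r_h+P_h\bar f\in\mathcal W\ \text{ and }\ P_hN_p\in\mathcal W-\mathcal W\ \ \forall p\text{ not flat}.\tag{4}
$$

For part (a), apply (4) with $\mathcal W=\mathcal Q_h$ and all $f$, including $f=0$. Each prime has at least two frequencies, so it fails to be flat for some $f$.

For part (b), assume (SR), and let $\mathcal W_h$ be the affine hull of the functions $Q_h^\pi$ over softmax policies. The function $Q_{h+1}^\pi$ does not depend on the policy parameter at stage $h+1$, and $\mathcal T_h^{\pi_\theta}$ is affine. Thus
$$
\mathcal T_h^{\pi_\theta}\mathcal W_{h+1}\subseteq\mathcal W_h\quad\text{for all }\theta,\tag{5}
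$$
and (4) gives the stated conditions. Conversely, those conditions give (5), and backward induction gives (SR). ∎

### 5.2 Proof of Theorem 2

**Lemma 2 (Rigidity).** *Let the features at some stage be per-action or generic, and let $\lambda$ be a finite signed measure on its states.*

*(i) Fix a linear $f$. If $\int f(s,\pi_\theta)\,d\lambda$ does not depend on $\theta$, then $\int g\,d\lambda=0$ for every bounded visible $g$ that vanishes wherever $f(s,\cdot)$ is constant.*

*(ii) If $\int\max_af(s,a)\,d\lambda=0$ for all linear $f$, then $\int g\,d\lambda=0$ for every bounded visible $g$.*

*Proof for generic features.* By rational independence, the exponentials $e^{\langle\phi(s,a),\theta\rangle}$ are the variables of the Laurent ring. Each $Z_s$ is a sum of at least two variables, so it is prime, and different states use different variables. The primes therefore correspond to the states, and (i) is Lemma 1.

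For (ii), fix $s$ and an edge of $\operatorname{conv}\{\phi(s,a)\}_a$ with direction $\Delta$. The vectors $w$ that expose this edge form a nonempty relatively open subset of $\Delta^\perp$. By genericity, one of them produces no tie at any other state. At that $w$, the maximum at $s$ is not differentiable, while all the other maxima are. Hence $\lambda(s)=0$.

*Proof for per-action features.* We use [Cyb89, Lemma 1]. Let $\varsigma$ be bounded and measurable, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. If a compactly supported finite signed measure integrates every function $\varsigma(\langle x,y\rangle+b)$ to zero, then the measure is zero.

For (i), fix actions $a\ne b$ and send the biases of all other actions to $-\infty$. With $\varsigma$ the logistic function, dominated convergence shows that
$$
\int\varsigma(u(s))\,\big(f(s,a)-f(s,b)\big)\,d\lambda
$$
is the same for all $u\in L_h$. Taking constant $u\to-\infty$ shows that the common value is zero. The difference $f(\cdot,a)-f(\cdot,b)$ is a function of $\psi_h$, so the image of $\lambda$ under $\psi_h$ vanishes wherever this difference is nonzero. Now vary $a$ and $b$.

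For (ii), let one head equal $u\in L_h$ and the others zero. This gives $\int u_+\,d\lambda=0$. Apply the cited lemma with $\varsigma(t)=t_+-(t-1)_+$. ∎

**Part (a).** It remains to derive (LR) from (BC). Taking $f=0$ gives $r_h\in\mathcal Q_h$, so $P_h[\max_af]\in\mathcal Q_h$ for all linear $f$. Apply Lemma 2(ii) to the measures associated with $\mathcal Q_h$.

**Part (b).** Assume (SR), and define $\mathcal W_h$ as in Section 5.1. The derivation of (5) did not use finiteness. Fix $f\in\mathcal W_{h+1}$, and apply Lemma 2(i) to the measures associated with $\mathcal W_h-\mathcal W_h$. We obtain
$$
P_hg\in\mathcal W_h-\mathcal W_h\quad\text{for every bounded visible }g\text{ vanishing wherever }f(s,\cdot)\text{ is constant}.\tag{6}
$$
Let $\pi$ be visible, and suppose inductively that $f=Q_{h+1}^\pi\in\mathcal W_{h+1}$. The function $g=f(\cdot,\pi)-\bar f$ qualifies in (6). Hence $Q_h^\pi=\mathcal T_h^{\pi_0}f+P_hg\in\mathcal W_h$, where $\pi_0$ is the uniform rule. This proves (AR).

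**Part (c).** Choose finitely many $f_i$ that affinely span $\mathcal W_{h+1}$. By hypothesis and the proof of part (b), at each state some $f_i(s,\cdot)$ is nonconstant. Split a bounded visible $g$ according to the first such index. Applying (6) to each piece gives $P_hg\in\mathcal Q_h$. Finally, $r_h=Q_h^{\pi_0}-P_hV_{h+1}^{\pi_0}\in\mathcal Q_h$. ∎

### 5.3 Proof of Theorem 3

Write $P_t$ for the kernel under action $a_t$. Apply (3) to $f=0$, and to the function with one head equal to $g$ and the others zero. By homogeneity,
$$
\operatorname{dist}(P_tg_+,L_t)\le2\nu\|g\|\qquad\text{for }g\in L_{t+1}.\tag{7}
$$

#### 5.3.1 Proof of part (a)

We may assume $\nu\le1$. For $|x|\le1$ we have $x^2=2\int_0^1[(x-u)_++(-x-u)_+]\,du$. So (7) gives $\operatorname{dist}(P_tg^2,L_t)\le12\nu\|g\|^2$. By polarization,
$$
\operatorname{dist}(P_t(gg'),L_t)\le24\nu\|g\|\|g'\|\qquad\text{for }g,g'\in L_{t+1}.\tag{8}
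$$

**Measurements.** A *measurement* at stage $t$ is a finite family of nonnegative functions $e_\omega\in L_t$ that sum to one. It assigns to each state a distribution over outcomes $\omega$.

Let $m_t=\dim L_t$. Choose states $x_1,\dots,x_{m_t}$ at which the absolute evaluation determinant of a basis of $L_t$ is at least half its supremum. Cramér's rule gives functions $b_l\in L_t$ with $\|b_l\|\le2$ such that $g=\sum_lg(x_l)b_l$ for all $g\in L_t$. Hence every measurement satisfies
$$
\sum_\omega\|e_\omega\|\le2\sum_l\sum_\omega e_\omega(x_l)\le2m.\tag{9}
$$

Put $T=h+k-1$. At stage $T$, use the measurement whose outcomes $(l,\pm)$ have probabilities $(1\pm b_l(s)/2)/(2m_T)$. To the outcome $(l,\pm)$ attach the $l$-th unit vector multiplied by $\pm2m_T$. This is an unbiased estimate of $b(s)=(b_l(s))_l$, with variance at most $4m$ in each coordinate.

**An ideal experiment.** At stage $T$, the experiment applies this measurement to its starting state. At a stage $t<T$, it draws one successor from $P_t$ and runs two independent copies of the stage-$(t+1)$ experiment from that successor.

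Started from $s$ at stage $h$, the experiment has $M=2^{k-1}$ leaf states $s^{(i)}$, each with marginal law $P_h\cdots P_{T-1}(\cdot\mid s)$. Let $\omega$ be the string of outcomes, and let $\hat b(\omega)$ be the average of the attached vectors. The outcomes are independent given the leaves, so
$$
\mathbb E\Big\|\hat b(\omega)-\frac1M\sum_ib(s^{(i)})\Big\|_1\le2m^{3/2}M^{-1/2}.
$$
For each $\omega$, choose a probability measure $\mu'_\omega$ that minimizes $\|\int b\,d\mu'_\omega-\hat b(\omega)\|_1$ to within $M^{-1/2}$. The empirical measure of the leaves is one candidate in this minimization. So for $g\in L_T$, the triangle inequality gives
$$
\Big|\mathbb E\int g\,d\mu'_\omega-P_h\cdots P_{T-1}g(s)\Big|\le5m^{3/2}M^{-1/2}\|g\|.\tag{10}
$$

**The experiment is nearly a measurement.** Suppose that the outcome law at stage $t+1$ is within $\delta_{t+1}$ in $\ell_1$ of a measurement $(e_\omega)$, uniformly over states. Then the outcome law at stage $t$ is within $2\delta_{t+1}$ of $q_{\omega\omega'}=P_t(e_\omega e_{\omega'})$. Since $L_t$ contains the constants, (8) provides $e'_{\omega\omega'}\in L_t$ with
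$$
q_{\omega\omega'}\le e'_{\omega\omega'}\le q_{\omega\omega'}+48\nu\|e_\omega\|\|e_{\omega'}\|.
$$
By (9), these functions have sum in $[1,1+\eta]$, where $\eta=192m^2\nu$. Divide them by $1+\eta$, and add the deficit, a nonnegative element of $L_t$, to one outcome. The result is a measurement within $3\eta$ of $q$.

Thus $\delta_t\le2\delta_{t+1}+3\eta$ and $\delta_T=0$. We obtain a measurement $(e_\omega)$ at stage $h$ with $\delta_h\le3\eta M$.

**The last step.** Let $\mu_\omega=\mu'_\omega P_T$. By (3), the function $P_T[\max_af]$ is within $2\nu$ of some $g\in L_T$, and $\|g\|\le3$. Together with (10), this bounds the error by $3(5m^{3/2}M^{-1/2}+\delta_h)+4\nu$. ∎

#### 5.3.2 Proof of part (b)

Put $\varepsilon=34\nu<1/4$, and let $\chi(x)=(x+1)_+-(x-1)_+-1$ denote clipping to $[-1,1]$. For $g\in L_{t+1}$ with $\|g\|\le7$, the bound (7) provides $R(g)\in L_t$ within $32\nu$ of $P_t\chi(g)$. It has two properties:

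- $\|R(g)\|\le1+\varepsilon$.
- If $g\ge x$ on $S^j_{t+1}$ with $x\in[0,1]$, then $R(g)\ge x-\varepsilon$ on $S_t^j$. The same holds with signs reversed.

Call $g$ *true* on $j$ if it is at least $1-\varepsilon$ on the set $S^j$ of its stage, and *false* on $j$ if it is at most $-1+\varepsilon$ there.

The map $g\mapsto R(3g)$ turns a margin $x\ge\varepsilon$ into a margin of at least $\min\{2x,1-\varepsilon\}$. Apply it $k-2\lceil\log_2J\rceil$ times to the separating functions. For each $j\ne j'$, this yields a function that is true on $j$ and false on $j'$.

For inputs bounded by $1+\varepsilon$, the function $R(2(g+g'-1))$ is true where both inputs are true and false where either is false. So it computes a conjunction. A tree of conjunctions of depth $\lceil\log_2J\rceil$ gives, for each $j$, a function that is true on $j$ and false on all other indices. A second tree, applied to the negatives of any chosen set of these functions, is false exactly on that set and true elsewhere. Unused leaves receive the constant one.

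Hence $L_h$ realizes every sign pattern on $J$ points, one from each $S_h^j$. This forces $\dim L_h\ge J$. ∎

### 5.4 Proof of Theorem 4

By Theorem 2(b), it suffices to work under (AR).

**The anchor.** We have $\nabla G(M)=\sum_i\mathbb E_{a\sim\sigma_h}[\tilde\phi\tilde\phi^\top(s_{hi},a)]$. Concavity and $G(0)=0$ give $\langle\nabla G(M),M\rangle\le G(M)$. Keeping only the logged action in each inner sum gives $G(M)\le1+n\tau\log A$. So (2) and Jensen's inequality yield
$$
\sum_i\langle\phi_h(s_{hi},\sigma_h),x\rangle^2\le(1+1/H)\,\|x\|_{\Sigma_h}^2\qquad\text{for all }x.\tag{11}
$$

**Two auxiliary policies.** Set $V^\pm_{H+1}=0$, and define recursively
$$
\begin{aligned}
Q_h^\pm&=r_h+P_hV_{h+1}^\pm,&\Delta_h^\pm&=|f_h(\cdot,\sigma_h)-Q_h^\pm(\cdot,\sigma_h)|,\\
V_h^+&=\min\{\max_aQ_h^+,\ v_h+\Delta_h^+\},\quad&V_h^-&=\max\{\min_aQ_h^-,\ v_h-\Delta_h^-\}.
\end{aligned}\tag{12}
$$
We claim that, on the event of Appendix A,
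$$
Q_h^\pm=\langle\phi_h,u_h^\pm\rangle,\qquad\|u_h^\pm\|_2\le B,\qquad\|w_h-u_h^\pm\|_{\Sigma_h}\le\beta.\tag{13}
$$

Suppose that (13) holds at a stage $h\ge2$. Then $\ell_h(s)\le Q_h^\pm(s,\hat a_h(s))$. Checking the two cases in the definition of $\hat\pi$ gives
$$
Q_h^\pm(s,\sigma_h)-\Delta_h^\pm(s)\le v_h(s)\le Q_h^\pm(s,\hat\pi)+\Delta_h^\pm(s).
$$
It follows that $V_h^\pm\in[\min_aQ_h^\pm,\max_aQ_h^\pm]$, and that
$$
|v_h-V_h^\pm|\le\Delta_h^\pm,\qquad V_h^+\ge\ell_h,\qquad V_h^-\le Q_h^-(\cdot,\hat\pi).\tag{14}
$$
In particular, $V_h^\pm$ is attained by a visible mixture of a best and a worst action.

**The induction.** Assume (13) at all stages after $h$. Then $Q_h^\pm$ is the action-value function of a visible policy, so (AR) supplies $u_h^\pm$. Drop the sign, and let $\eta_i=r_{hi}+V_{h+1}(s_{h+1,i})-Q_h(s_{hi},a_{hi})$. We have
$$
\Sigma_h(w_h-u_h)=\sum_i\phi_{hi}\eta_i-B^{-2}u_h+\sum_i\phi_{hi}\,(v_{h+1}-V_{h+1})(s_{h+1,i}).
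$$
In the $\Sigma_h^{-1}$-norm, the first term is at most the quantity $\alpha$ of Appendix A, and the second is at most one. For the third, use $\|\sum_i\phi_{hi}y_i\|_{\Sigma_h^{-1}}\le\|y\|_2$, followed by (14) and (11). Episodes enter here, because the successor states at stage $h$ are the states that define the anchor at stage $h+1$. We obtain
$$
\|w_h-u_h\|_{\Sigma_h}\le\alpha+1+\sqrt{1+1/H}\;\|w_{h+1}-u_{h+1}\|_{\Sigma_{h+1}},
$$
where the last term is absent for $h=H$. Unrolling gives the bound $2H(\alpha+1)\le\beta$, which proves (13).

**Combining the pieces.** The last inequality in (14) gives $Q_h^{\hat\pi}\ge Q_h^-$ by backward induction. Hence $V_1^{\hat\pi}(s_1)\ge\ell_1(s_1)$. For any $\pi$, telescoping gives
$$
V_1^\pi(s_1)=\mathbb E_\pi Q_1^+(s_1,a_1)+\sum_{h\ge2}\mathbb E_\pi\big[Q_h^+(s_h,a_h)-V_h^+(s_h)\big].
$$
Substituting $Q_h^+\le\ell_h+2\beta\|\phi_h\|_{\Sigma_h^{-1}}$ and $V_h^+\ge\ell_h$ completes the proof. ∎

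## 6 Discussion

On a finite state space, restricted closedness adds two things to the low-rank model: drift that the actor cannot see, and branching. Generic features and per-action heads admit neither. The extra generality is therefore available only when the features are designed to expose it. Drift is also what defeats learning from softmax realizability in Theorem 5.

Our results have three limitations. Theorem 1 concerns exact closedness and finite state spaces. Theorem 3 concerns per-action features and fixed action sequences, and it does not assert closeness in total variation. The bound in Theorem 4 has the norm inside the expectation and a larger prefactor than the bound that [ZWB21] obtain under closedness.

A stable classification for arbitrary features remains open. So does a classification for continuous actions, where linear-quadratic control supplies further closed examples.

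## A The good event for Theorem 4

Under (13), the functions $V_h^\pm$ in (12) are determined by two vectors, $w_h$ and $u_h^\pm$, and two matrices, $\beta\Sigma_h^{-1/2}$ and $\Sigma_h^{-1/2}M\Sigma_h^{-1/2}/\tau$. All four have Euclidean or Frobenius norm at most $K=B\sqrt d\,(1+\beta)+B^2/\tau$.

Let $\mathcal V$ be the deterministic class obtained by inserting arbitrary parameters of norm at most $K$ into the same formulas, and then clipping to $[-1,1]$. Clipping does not alter $V_h^\pm$. The formulas are $O(K)$-Lipschitz in their $2d+2d^2$ parameters. So $\mathcal V$ has a sup-norm $1/n$-net of log-cardinality $O(d^2\log(Kn))$.

For a fixed $V$ in the net, the variables $\eta_i=r_{hi}+V(s_{h+1,i})-(r_h+P_hV)(s_{hi},a_{hi})$ are conditionally centered and $2$-sub-Gaussian. The self-normalized inequality [APS11, Theorem 1] then gives, with probability at least $1-\delta'$,
$$
\Big\|\sum_i\phi_{hi}\eta_i\Big\|_{\Sigma_h^{-1}}^2\le4d\log(1+nB^2)+8\log(1/\delta').
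$$
Passing from the net to $\mathcal V$ changes the norm by at most $2/\sqrt n$.

Put $\iota=\log(2nHdAB/\delta)$. By a union bound, with probability at least $1-\delta$ the norm is at most $\alpha=O(d\sqrt{\iota+\log\beta})$ for all stages and all $V\in\mathcal V$. Since $\log\beta\le\log c+O(\iota)$, a large enough $c$ ensures $2H(\alpha+1)\le\beta$. ∎

## B Proof of Theorem 5

### B.1 MDP class and data collection

An action is a pair $(u,j)\in\{\pm2\}\times\mathbb Z_4$. Every state after the first carries a copy index in $\{1,\dots,K\}$, drawn uniformly and independently at each transition. States at stages $h\ge3$ also carry $x\in\{\pm1,\pm3\}$ and $z\in\{\pm1\}$, and we put $y=x+u$. At stages 1 and 2 we put $y=z=0$. The features are
$$
\phi=(y/5,\ z,\ 1)/\sqrt3 .
$$

An MDP in the family is specified by a sign $\xi$ and by a key in $\mathbb Z_4$ for each state. Let $c_h=\xi\,2^{3-h}/20$ and $\rho=3/20$. All rewards have independent standard Gaussian noise. Stage 1 has mean reward zero and only draws a copy index.

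A state-action pair is *regular* if $h=2$, or if $3\le h<H$ and $|y|=1$. A regular pair has mean reward $\rho z$ and leads to $x'=2y+\kappa\zeta$, where $\kappa=3$ at stage 2 and $\kappa=1$ afterwards. With $t=\kappa c_{h+1}/\rho\in[-1,1]$, the law of $(\zeta,z')\in\{\pm1\}^2$ depends on the *type* $j+\text{key}\pmod 4$:

| Type | $\zeta$ | $\mathbb E[z'\mid\zeta]$ |
|---|---|---|
| 0 | $+1$ | $-t$ |
| 1 | $-1$ | $+t$ |
| 2 or 3 | uniform | $t\zeta$ |

When the type is uniform, $(\zeta,z')$ is uniform on $\{\pm1\}^2$, whatever the sign $\xi$.

All other pairs at stages $h\ge3$ have mean reward $\rho z+c_hy$. For $h<H$, they lead to a uniform $(x',z')\in\{\pm1\}^2$.

The logging policy acts uniformly at stages 1 and 2. Afterwards it plays $u=-2\operatorname{sign}(x)$ with $j$ uniform.

### B.2 Realizability and coverage

Set $x'=z'=0$ after the last stage. Then every pair at a stage $h\ge2$ satisfies
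$$
\mathbb E[r+c_{h+1}x'+\rho z']=c_hy+\rho z .
$$
Telescoping gives, for every policy,
$$
Q_h^\pi(s,a)=c_hy+\rho z+\sum_{l\ge\max\{h+1,3\}}c_l\,\mathbb E_\pi[u_l\mid s,a].\tag{15}
$$
The profiles at a given stage are translates of one another, so a softmax policy ignores the state. For such a policy the sum in (15) is a constant of absolute value at most $1/5$. Hence (SR) holds, with coefficient norm at most $\sqrt{3(1/16+\rho^2+1/25)}<1$.

Under the logging policy, $y_{h+1}=\zeta_h$ for $h\ge2$. So for $h\ge3$, the vector $(y,z,1)$ has identity second-moment matrix. Its squared norm never exceeds $27$ under any policy. At the first two stages the feature is constant. This proves the covariance bound.

By (15), any policy that always plays $u=2\xi$ is optimal. Consider the one that also chooses $j$ so as to force $\zeta=-\xi$. It stays at $x=-3\xi$ from stage 3 on, and at those states the logging policy also plays $u=2\xi$. The logging policy gives probability at least $1/4$ to this $x$, probability $1/2$ to each $z$, and probability $1/4$ to each $j$, independently. The occupancy ratio is therefore at most $32$. At the first two stages it is $8$.

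### B.3 Main argument

By (15), every policy has suboptimality at least $4|c_3|\,\mathbb P(u_3\ne2\xi)=\frac15\mathbb P(u_3\ne2\xi)$.

Draw $\xi$ and all the keys uniformly and independently. Generate the $n$ logged episodes, and then one episode of the learned policy. For $K\ge20H(4^H+1)^2$, with probability at least $19/20$ no state other than $s_1$ is visited twice. On that event, the experiment can be coupled to one in which a fresh key is drawn at every visit.

In the coupled experiment, all types are uniform and independent. So up to the choice of $u_3$ in the final episode, $\xi$ affects only the $n$ logged rewards at stage $H$. The Kullback–Leibler divergence between the two signs is at most $2nc_H^2\le0.32$. By Pinsker's inequality, the total variation distance is at most $0.4$, and so $\mathbb P(u_3\ne2\xi)\ge0.3$.

In the original experiment this probability is at least $0.3-0.05=1/4$. The expected suboptimality, averaged over the family, is therefore at least $1/20$. ∎
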